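# A Sharp Step-Size Threshold for Two-Time-Scale Distributed Nonconvex Optimization with Privacy Noise and Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the gradient step-size can be enlarged in the private quantized algorithm of Chen, Wang and Zhang. The local costs are smooth and bounded below, their gradients may be unbounded, and the weights are doubly stochastic. The gradient and consensus step-sizes $\alpha_k,\beta_k$ have a small ratio, which is constant or slowly decreasing. Let $\Theta_k=\sum_{j<k}\alpha_j^3/\beta_j^2$, and let $\chi$ be the norm of the skew-symmetric part of the inverse Laplacian. The expected cost is shown to be amplified by at most a constant times $\exp(O(\chi^2\Theta_k))$. For every non-symmetric weight matrix and every such schedule, a three-dimensional problem attains growth exponential in $\Theta_k$ when the noise is absent or small. For circulant weights, the order $\chi^2$ is also attained. Furthermore, one fixed problem with a convex global cost exhibits this growth for all these schedules, up to logarithmic factors in the exponent and a polynomial prefactor.

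As a consequence, for step-sizes of orders $T^{-u}$ and $T^{-v}$ that meet the other conditions of Chen, Wang and Zhang, their requirement $2u-v>1$ is replaced by an exact one. With symmetric weights, the time-averaged mean square gradient always tends to zero. With any other weights, it does so on all problems if and only if $3u-2v\ge1$.

## I. Introduction

In distributed optimization, a group of nodes minimizes the average of local costs by exchanging states with neighbors [2]. If the states are perturbed for privacy or quantized to save bandwidth, each exchange injects an error. A common remedy is to use two step-sizes, one for the gradient and one for the consensus term. For nonconvex costs, this gives an averaged squared gradient of order $T^{-1/3}$ in [3], and nearly this order in [4].

Chen, Wang and Zhang [1] combine this method with Gaussian privacy noise and a probabilistic quantizer. They do not assume bounded gradients, and ask only that each local cost be smooth and bounded below. In exchange, their step-sizes $\alpha\propto T^{-u}$ and $\beta\propto T^{-v}$ must satisfy $2u-v>1$. This excludes a neighborhood of the choice $(u,v)=(2/3,1/2)$ made in [3].

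Two issues arise when gradients are unbounded. The first is how to control the cost along the iterations. With symmetric weights and a fixed step-size, the noise-free algorithm is gradient descent on a penalized cost [5], [6]. For decreasing step-sizes, however, [6] assumes bounded gradients. Another approach bounds the gradients by the cost and accepts a growth factor at each iteration. This factor is $1+O(\alpha^2/\beta)$ in [1]. Factors $1+O(\alpha^3)$ appear in upper bounds for random reshuffling [7] and federated averaging [8].

The second issue is whether such growth really occurs. The divergence example for distributed gradient descent in [9] uses local gradients that are not Lipschitz. The quadratic example in [10] uses a local cost that is unbounded below and a step-size above a fixed threshold. Neither satisfies the assumptions of [1].

These observations lead to two questions. What is the weakest condition that can replace $2u-v>1$? Which property of the network makes a condition necessary? The contributions are as follows. Throughout, the ratio $\alpha_k/\beta_k$ is small, and constant or slowly decreasing.

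- An upper bound with amplification $\exp(O(\chi^2\Theta_k))$ is proved for all connected doubly stochastic weights. For non-symmetric weights and small noise, growth exponential in $\Theta_k$ is attained for every schedule. Hence the noise-free cost stays bounded on all problems exactly when $\chi=0$ or $\sum_k\alpha_k^3/\beta_k^2<\infty$.
- For circulant weights and $\beta_k\le1/2$, the two exponents agree up to absolute constants. On a ring, a weight imbalance of order $1/n$ gives an exponent about $n^2$ times that of the fully directed ring.
- For each non-symmetric weight matrix, one problem with a convex global cost is constructed that serves for all schedules. Started at a global minimizer, the noise-free algorithm diverges exponentially on it for every sufficiently small constant step-size.
- For the algorithm of [1], including its privacy noise and quantizer, the worst-case time-averaged error is determined under the remaining conditions of [1]. For non-symmetric weights, the best value of $u$ lies exactly on the boundary $3u-2v=1$. Beyond it, the logarithm of the error has order $T^{1-3u+2v}$.

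The upper bound builds on the penalized cost of [5], [6]. The constructions exploit the first-order bias of the algorithm, which is expanded for strongly convex costs in [11]. Obtaining a drift from sinusoids in quadrature is a classical idea in extremum seeking [12]. Here the sinusoids are placed in the costs, at all spatial scales.

Section II formulates the problem, Section III presents the results, Section IV gives examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $x^{(l)}$ is the $l$-th coordinate of $x$, and $t_+=\max\{t,0\}$. Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $W=I-J$. An $n\times n$ matrix acts on stacked vectors in $\mathbb R^{nr}$ through its Kronecker product with $I_r$. A bar on a stacked vector denotes the average of its $n$ blocks. $\mathbb E_k$ is the expectation given the history before iteration $k$. We write $A_T\asymp B_T$ if $A_T/B_T$ lies between two positive constants for large $T$.

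## II. Preliminaries and problem formulation

### A. Graph theory

There are $n\ge2$ nodes, with weight matrix $\mathcal A=(a_{ij})$ and Laplacian $\mathcal L=I-\mathcal A$.

**Assumption 1.** $\mathcal A$ is nonnegative, irreducible and doubly stochastic.

**Remark 1.** This covers Assumption 1 of [1]. That assumption allows non-symmetric weights on an undirected graph, although the proof in [1] treats $\mathcal L$ as symmetric. Both cases are handled below.

Let $\rho\in(0,2]$ be the second smallest eigenvalue of $(\mathcal L+\mathcal L^\top)/2$. Let $G$ be the inverse of $\mathcal L$ on $\mathbf 1^\perp$, so that $\mathcal LG=G\mathcal L=W$ and $GJ=JG=0$. Define
$$M=\tfrac12(G+G^\top),\qquad S=\tfrac12(G-G^\top),\qquad \chi=\|S\|.$$
Then $\chi=0$ if and only if $\mathcal A$ is symmetric. The lower bounds use
$$\tau=\max\Big\{\tfrac1n q^\top Sp:\ p,q\in\mathbf 1^\perp,\ p_i^2+q_i^2\le1\ \forall i,\ p^\top Mp=q^\top Mq,\ p^\top Mq=0\Big\}.\tag{1}$$

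**Lemma 1.** Under Assumption 1, $\rho\chi/(2n)\le\tau\le\chi/2$. If $\mathcal A$ is circulant, then $\tau=\chi/2$.

**Proof.** See Appendix A. ∎

### B. Distributed stochastic optimization

The nodes minimize $F=\frac1n\sum_if_i$ over $\mathbb R^r$. Write $F^*=\inf F$.

**Assumption 2.** Each $\nabla f_i$ is $1$-Lipschitz, and each $f_i$ has a minimum $f_i^*$. The sampled gradient $\nabla\ell_{i,k}$ has conditional mean $\nabla f_i(x_{i,k})$ and conditional variance at most $\sigma_\ell^2$.

A general smoothness constant $L_1$ is handled by replacing $(f_i,\alpha_k)$ with $(f_i/L_1,L_1\alpha_k)$. Any sample-size is allowed.

A problem is called *normalized* if it satisfies Assumption 2, all nodes start at $0$, and $f_i(0)-f_i^*\le1$. Every problem constructed below is normalized and has exact gradients, that is, $\ell_i(x,\cdot)=f_i(x)$. The constructions have $r=3$. They extend to $r>3$ by ignoring the other coordinates.

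### C. Quantized communication and privacy noise

From a deterministic initial state, the algorithm of [1] iterates
$$x_{i,k+1}=(1-\beta_k)x_{i,k}+\beta_k\sum_ja_{ij}Q(x_{j,k}+d_{j,k})-\alpha_k\nabla\ell_{i,k}.\tag{2}$$
Here the $d_{j,k}\sim N(0,\sigma_k^2I_r)$ are fresh independent noises. The quantizer $Q$ rounds each coordinate, without bias, to one of the two adjacent points of $\Delta\mathbb Z$. Time-varying step-sizes are allowed here, while [1] keeps them fixed during a run.

Let $e_k$ be the stacked rounding error, let $\nabla f(x_k)$ stack the $\nabla f_i(x_{i,k})$, and put $B_k=I-\beta_k\mathcal L$. Then
$$x_{k+1}=B_kx_k-\alpha_k\nabla f(x_k)+\xi_k,\tag{3}$$
where $\xi_k=\beta_k\mathcal A(d_k+e_k)-\alpha_k(\nabla\ell_k-\nabla f(x_k))$ satisfies
$$\mathbb E_k\xi_k=0,\qquad \mathbb E\|\xi_k\|^2\le2nr\beta_k^2(\sigma_k^2+\Delta^2)+2n\alpha_k^2\sigma_\ell^2.\tag{4}$$
The *noise-free algorithm* is (3) with $\xi_k=0$.

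### D. Step-sizes

Fix $\bar\beta\in(0,1)$, and put
$$h_k=\frac{\alpha_k}{\beta_k},\qquad \Theta_k=\sum_{j<k}\alpha_jh_j^2,\qquad \lambda=(1-\bar\beta)\rho.$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal A$ and $\bar\beta$. The constant $\eta>0$ is sufficiently small, and also depends only on $\mathcal A$ and $\bar\beta$.

**Assumption 3.** The step-sizes are deterministic and positive, with $\beta_k\le\bar\beta$, $h_0\le\eta$ and $0\le h_k-h_{k+1}\le\eta\alpha_k$.

**Definition 1.** Let $N_k=\sum_{j<k}\bar\xi_j$, $Z_0=0$ and $Z_{k+1}=B_kZ_k+W\xi_k$. A run is *quiet up to time $K$* if $\|N_k\|\le\eta$ and $\|Z_k\|\le\eta h_k$ for all $k\le K$.

Noise-free runs are quiet. Lemma 3 below shows that runs of (2) are quiet with high probability in the relevant parameter range.

## III. Main result

### A. Upper bound

Define
$$\Phi_k=\sum_i(f_i(\bar x_0)-f_i^*)+\|Wx_0\|^2+\sum_{j<k}\mathbb E\|\xi_j\|^2,\qquad \Gamma_k=\exp\Big(\frac{32\chi^2\Theta_k}{1-\bar\beta}\Big).$$

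**Theorem 1.** If Assumptions 1–3 hold, then for all $i$ and $k$,
$$\mathbb E(F(x_{i,k})-F^*)\le C\Gamma_k\Phi_k,\qquad \sum_{j<k}\alpha_j\mathbb E\|\nabla F(x_{i,j})\|^2\le C(1+\Theta_k)\Gamma_k\Phi_k.\tag{5}$$
Suppose further that $F$ satisfies the Polyak–Łojasiewicz condition $2\mu(F-F^*)\le\|\nabla F\|^2$ with $0<\mu\le1$, and that $h_0^2\le\eta\mu$. Then
$$\mathbb E(F(x_{i,k})-F^*)\le C(\Phi_k+\Omega),\qquad \Omega=F^*-\frac1n\sum_if_i^*.$$

**Proof.** See Appendix B. ∎

### B. The drift caused by non-symmetric weights

Let $\chi>0$ and $\kappa=2^{-10}\tau$. Fix a sufficiently small $\varepsilon\le\min\{1/8,\kappa/6\}$, depending only on $\mathcal A$ and $\bar\beta$, and take $\eta\le\varepsilon^3$.

Call $F\in C^\infty(\mathbb R^3)$ *flat* if it does not depend on $x^{(3)}$, $F\ge F(0)=1$, and $\|\nabla^2F\|\le\varepsilon^2$. For flat $F$, put $R=\sqrt F$. Since $\|\nabla F\|^2\le2\varepsilon^2F$, the function $R$ is $\varepsilon$-Lipschitz.

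We now split a flat $F$ into local costs. Take a maximizer $(p,q)$ in (1), and put $\gamma(\phi)=p\cos\phi+q\sin\phi$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,2]$ and is supported in $(1/3,3)$. Let $\nu_m=\frac12(1,1,(-1)^m\sqrt2)^\top$. These are unit vectors with $\nu_m\perp\nu_{m+1}$. Define
$$f_i(x)=F(x)+\frac1{16}\sum_{m\ge0}4^m\,\psi\big(4^{-m}F(x)\big)\,\gamma_i\big(2^{-m}\nu_m^\top x\big).\tag{6}$$

**Lemma 2.** Let Assumptions 1 and 3 hold, let $\chi>0$, and let $F$ be flat. Then (6) defines a normalized problem with global cost $F$. On every run that is quiet up to time $K$, there are points $y_0=0,y_1,\dots,y_K$ such that, for $k<K$,
$$y_{k+1}=y_k-\alpha_k\nabla F(\bar x_k)+\alpha_kh_kR(y_k)\pi_k,\qquad \pi_k^{(1)},\pi_k^{(2)}\in[\kappa,6\kappa].\tag{7}$$
Moreover, for $k\le K$,
$$\|\bar x_k-y_k\|\le\tfrac12,\qquad \|x_{i,k}-y_k\|\le\tfrac12+\sqrt{h_k}\,R(y_k).\tag{8}$$
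In particular, $R(\bar x_k)\le\frac32R(y_k)$ and $F(x_{i,k})\ge\frac34F(y_k)$.

**Proof.** See Appendix C. ∎

**Remark 2.** Informally, Node $i$ is displaced from the average by $-h_k\sum_jG_{ij}\nabla f_j$. This adds the drift $\frac{h_k}n\sum_{i,j}G_{ij}\nabla^2f_i\nabla f_j$ to the average. The part due to $M$ is a gradient. The part due to $S$ is a sum of Lie brackets, and (6) makes it point steadily forward with strength proportional to $\sqrt F$. Orthogonality of $\nu_m$ and $\nu_{m+1}$ prevents adjacent scales from interfering.

### C. Matching lower bound

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $\chi>0$.

(i) There is a normalized problem with $F^*=1$, depending on the schedule, such that on every run that is quiet up to time $k$,
$$F(x_{i,k})\ge\tfrac12\exp(\kappa^2\Theta_k/16),\qquad i=1,\dots,n.$$

(ii) Let $h_k\equiv h$ and $0<\mu\le\kappa^2h^2/32$. Take $F(x)=1+\frac\mu2(x^{(1)})^2$ in (6). Then on every run that is quiet up to time $k$,
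$$F(x_{i,k})\ge\tfrac18\exp\Big(\kappa h\sqrt{\mu/8}\sum_{j<k}\alpha_j\Big),\qquad i=1,\dots,n.$$

**Proof.** Consider a flat $F$ that depends only on $t=x^{(1)}$. Put
$$s(t)=\int_0^t\frac{dt'}{R(t')},\qquad s_k=\frac\kappa4\sum_{j<k}\alpha_jh_j.$$
Suppose that, for every $k$,
$$|R'(t)|\le\kappa h_k/8\quad\text{whenever } s(t)\ge s_k-1.\tag{9}$$

We claim that $s(y_k^{(1)})\ge s_k$. This holds for $k=0$. Assume it at time $k$. Since $s$ is $1$-Lipschitz, (8) gives $s(\bar x_k^{(1)})\ge s_k-1$. By (9), $\|\nabla F(\bar x_k)\|\le\kappa h_kR(y_k)/2$. Then (7) gives
$$y_{k+1}^{(1)}\ge y_k^{(1)}+\tfrac\kappa2\alpha_kh_kR(y_k).$$
Between $y_k^{(1)}$ and the right-hand side we have $R\le2R(y_k)$. Thus $s$ increases by at least $\kappa\alpha_kh_k/4$, which proves the claim.

(i) Define a nonincreasing function on $[0,\infty)$ by $\varphi_0=\kappa h_k/8$ on $[s_k,s_{k+1})$, and $\varphi_0=0$ on any remaining half-line. Let $\varphi$ be the convolution of $\varphi_0(s+2)\mathbf 1_{\{s\ge0\}}$ with a fixed smooth probability density supported in $[0,1]$. Then $\varphi=0$ for $s\le0$, and $0\le\varphi(s)\le\varphi_0(s+1)$ for $s\ge-1$. Also $|\varphi'|\le Ch_0$.

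Define $R$ and $t$ as functions of $s$ by $\ln R=\int_0^s\varphi$ and $t=\int_0^sR$. Then $dR/dt=\varphi$ and $d^2F/dt^2=2\varphi^2+2\varphi'$. Since $h_0\le\varepsilon^3$, the function $F=R^2$ is flat, and (9) holds. The claim gives
$$\ln R(y_k)\ge\int_0^{s_k}\varphi\ \ge\int_0^{s_k}\varphi_0-\frac{\kappa h_0}4=\frac{\kappa^2\Theta_k}{32}-\frac{\kappa h_0}4.$$
Together with $F(x_{i,k})\ge\frac34R(y_k)^2$, this proves (i).

(ii) This $F$ is flat, and $|R'|\le\sqrt{\mu/2}\le\kappa h/8$, so (9) holds. Moreover, $R=\cosh(\sqrt{\mu/2}\,s)$. The claim gives $F(y_k)\ge\frac14\exp(\sqrt{2\mu}\,s_k)$, which proves (ii). ∎

**Corollary 1.** Let Assumptions 1 and 3 hold, and let $r\ge3$. For the noise-free algorithm, the supremum over normalized problems satisfies
$$\tfrac12\exp\big(2^{-24}\tau^2\Theta_k\big)\le\sup\big(1+F(x_{i,k})-F^*\big)\le C\exp\Big(\frac{32\chi^2\Theta_k}{1-\bar\beta}\Big).\tag{10}$$
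The costs $F(x_{i,k})$ stay bounded on every problem satisfying Assumption 2 if and only if $\mathcal A$ is symmetric or $\sum_k\alpha_k^3/\beta_k^2<\infty$.

**Proof.** Combine Lemma 1 with Theorems 1 and 2(i). The lower bound is trivial when $\chi=0$. ∎

**Remark 3.** The quadratic cost in Theorem 2(ii) satisfies the Polyak–Łojasiewicz condition with constant $\mu$. Consider non-symmetric weights, constant step-sizes with $h\le\eta$, and no noise. The cost is bounded on this class when $h\le\sqrt{\eta\mu}$, and it can diverge when $h\ge\sqrt{32\mu}/\kappa$. Thus the critical ratio $\alpha/\beta$ has order $\sqrt\mu$ as $\mu\to0$.

### D. One problem for all schedules

The problems in Theorem 2 depend on the step-sizes. The convergence statements of [1] fix the problem and let $T\to\infty$. The next result applies in that order of quantifiers.

**Theorem 3.** Let Assumption 1 hold with $\chi>0$. There is a normalized problem on $\mathbb R^3$, depending only on $\mathcal A$ and $\bar\beta$, with $C^\infty$ local costs and a convex global cost, that has the following property. For every schedule satisfying Assumption 3, and every run that is quiet up to time $k$,
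$$\|\nabla F(x_{i,k})\|\ge c\,h_k^3\exp\Big(c\sum_{j<k}\frac{\alpha_jh_j^2}{\ln^2h_j}\Big)-1,\qquad i=1,\dots,n.\tag{11}$$

**Proof.** See Appendix D. ∎

**Remark 4.** Every irreducible doubly stochastic matrix $B$ with positive diagonal has the form $I-\bar\beta\mathcal L$, with $\bar\beta=1-\min_iB_{ii}$. Hence Theorem 3 covers the classical iteration $x_{k+1}=Bx_k-\alpha\nabla f(x_k)$. If $B$ is not symmetric, one problem makes its gradients grow exponentially for every sufficiently small $\alpha$.

### E. The exact threshold with privacy noise and quantization

Consider the parameters of [1] with the condition $2u-v>1$ removed:
$$\alpha_k=\frac{a_1}{(T+1)^u},\quad \beta_k=\frac{a_2}{(T+1)^v},\quad \sigma_k=(k+1)^w,\quad \tfrac12+w_+<v<u<1.\tag{12}$$
Here $a_1>0$ and $0<a_2<1$. Assumption 3 holds with $\bar\beta=a_2$ for large $T$. In this subsection and Appendix E, constants may depend on all fixed parameters, but not on $T$ or on the problem.

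**Lemma 3.** Let Assumption 1 and (12) hold, with $3u-2v\le1$, $r=3$ and exact gradients. Then the run of (2) is quiet up to time $T+1$ with probability tending to one as $T\to\infty$, uniformly in the costs. If $T+1$ is replaced by $k+T+1$ in the step-sizes, then Assumption 3 still holds for large $T$, and the run is quiet forever with probability tending to one.

**Proof.** See Appendix E. ∎

For the algorithm (2), define the worst-case error over normalized problems by
$$\mathcal E_T=\sup\ \frac1{n(T+1)}\sum_{i=1}^n\sum_{k=0}^T\mathbb E\|\nabla F(x_{i,k})\|^2.$$

**Theorem 4.** Let Assumption 1 and (12) hold, and let $r\ge3$.

(i) If $3u-2v\ge1$, then $\mathcal E_T\asymp T^{-(1-u)}$.

(ii) If $3u-2v<1$ and $\mathcal A$ is symmetric, then $\mathcal E_T\asymp T^{-2(u-v)}$.

(iii) If $3u-2v<1$ and $\mathcal A$ is not symmetric, then $\ln\mathcal E_T\asymp T^{1-3u+2v}$. Furthermore, on the fixed problem of Theorem 3, with probability tending to one,
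$$\min_i\|\nabla F(x_{i,k})\|\ge\exp\big(c\,T^{1-3u+2v}/\ln^2T\big),\qquad k\in\{T,T+1\}.$$

**Proof.** Write $\alpha,\beta,h$ for the constant step-sizes and their ratio. By (4) and (12), $\Phi_{T+1}\le n+o(1)$. Also $\Theta_{T+1}\asymp T^{1-3u+2v}$. Theorem 1 gives
$$\mathcal E_T\le C\Gamma_{T+1}\Big(\frac1{\alpha(T+1)}+h^2\Big),$$
which proves all three upper bounds.

For the lower bound in (i), take $f_i(x)=\frac\mu2(x^{(1)}-\mu^{-1/2})^2$ with $\mu=1/(2\alpha(T+1))$. This problem is normalized for large $T$. Its gradients are affine, so the means follow the noise-free recursion. Thus, for $k\le T$,
$$\mathbb E\|\nabla F(x_{i,k})\|^2\ge\mu(1-\alpha\mu)^{2k}\ge\mu/4.$$

For (ii), take $f_i(x)=\frac12(x^{(1)}-p_i)^2$ with a unit vector $p\perp\mathbf 1$. Then $\|\nabla F(x)\|=|x^{(1)}|$. The vector $m_k=(\mathbb Ex_{i,k}^{(1)})_i$ satisfies
$$m_0=0,\qquad m_{k+1}=(I-\beta\mathcal L-\alpha I)m_k+\alpha p.$$
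The fixed point $m^*\perp\mathbf 1$ solves $(\mathcal L+hI)m^*=hp$, so $\|m^*\|\ge h/3$. By Lemma A.1, $\|m_k-m^*\|\le(1-\lambda\beta/2)^k\|m^*\|$. Since $\beta T\to\infty$, we get $\|m_k\|\ge h/6$ for $k\ge T/2$ and large $T$. Hence $\mathcal E_T\ge ch^2$.

For (iii), apply Lemma 3 and Theorem 2(ii) with $\mu=\kappa^2h^2/32$. With probability tending to one,
$$\|\nabla F(x_{i,T})\|^2=2\mu(F(x_{i,T})-1)\ge2\mu\big(\tfrac18e^{\kappa^2\Theta_T/16}-1\big).$$
Therefore $\ln\mathcal E_T\ge\kappa^2\Theta_T/16-O(\ln T)$. The last assertion follows from Lemma 3 and (11). ∎

**Remark 5.** For given $v$, the best rate in Theorem 4 is $T^{-2(1-v)/3}$, attained exactly at $3u-2v=1$. Under $2u-v>1$, the rate is slower than $T^{-(1-v)/2}$. For the decreasing step-sizes of Lemma 3, the boundary itself is unsafe with non-symmetric weights. Indeed, $\Theta_k\to\infty$ there, so Theorem 2(i) gives unbounded costs with high probability.

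**Remark 6.** The convergence results above concern the time average, which is the quantity estimated in the proof of [1, Th. 2]. Convergence of the final state is not claimed, and no new privacy guarantee is claimed. The divergence results cover both the time average and the final state. They do not concern the best iterate, since the divergent runs start at a minimizer.

## IV. Examples

### A. Effect of the weights

Consider a ring of $n\ge5$ nodes with $a_{i,i\pm1}=\frac12\pm t$, where $0\le t\le\frac12$. The graph is undirected when $t<\frac12$, and $\rho=1-\cos(2\pi/n)$ for every $t$. The eigenvalues of $\mathcal A$ are $\cos\phi+2\mathrm it\sin\phi$ with $\phi=2\pi l/n$. Hence
$$\chi=\max_{1\le l<n}\frac{2t|\sin\phi|}{(1-\cos\phi)^2+4t^2\sin^2\phi}\le\frac1{2\rho}.$$
For $\bar\beta\le1/2$, both exponents in (10) lie between absolute multiples of $\chi^2\Theta_k$. This gives the following values.

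| Imbalance $t$ | $\chi$ | Order of the exponent |
|---|---|---|
| $0$ | $0$ | $0$ |
| $\frac12\tan(\pi/n)$ | $1/(4\sin^2(\pi/n))$ | $n^4\Theta_k$ |
| $\frac12$ | $\frac12\cot(\pi/n)$ | $n^2\Theta_k$ |

Thus the growth rate is not determined by $\rho$, and it is not monotone in the imbalance.

### B. Effect of the step-sizes

Let $v=0.6$ and $w=0$. Then [1] requires $u>0.8$, for which $\mathcal E_T$ decays more slowly than $T^{-1/5}$. The choice $u=11/15$ gives $\mathcal E_T\asymp T^{-4/15}$ on every ring above. The nearby choice $u=0.7$ gives $\mathcal E_T\asymp T^{-1/5}$ when $t=0$, but $\ln\mathcal E_T\asymp T^{1/10}$ for every $t>0$.

## V. Conclusion

For the two-time-scale algorithm with a small, slowly varying step-size ratio, the price of removing bounded gradients is governed by $\sum_k\alpha_k^3/\beta_k^2$ and the skew-symmetric part of the inverse Laplacian. For time-averaged convergence under the other conditions of [1], the requirement $2u-v>1$ can be dropped for symmetric weights. For all other weights it can be weakened to $3u-2v\ge1$, and no further. It remains open whether the logarithm in Theorem 3 is necessary, and how the exponent depends on a general non-circulant network.

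## Appendix A. A useful lemma and proof of Lemma 1

**Lemma A.1.** Let Assumption 1 hold, $Jy=0$ and $0<\beta\le\bar\beta$. Then:

(i) $\|(I-\beta\mathcal L)y\|\le(1-\lambda\beta)\|y\|$, and $\lambda\beta\le1/2$.

(ii) $\frac12\|y\|^2\le y^\top My\le\|y\|^2/\rho$.

(iii) Under Assumption 2, for all $z,z'$, we have $\|\nabla f_i(z)\|^2\le2(f_i(z)-f_i^*)$ and $f_i(z')-f_i^*\le2(f_i(z)-f_i^*)+\|z'-z\|^2$.

**Proof.** Since $\|\mathcal A\|\le1$, we have $\|\mathcal Ly\|^2\le2y^\top\mathcal Ly$. Hence
$$\|(I-\beta\mathcal L)y\|^2\le\|y\|^2-2\beta(1-\beta)y^\top\mathcal Ly\le(1-2\lambda\beta)\|y\|^2,$$
which gives (i).

For $z=Gy$, we have $y^\top My=z^\top\mathcal Lz\ge\frac12\|y\|^2$. Also $\rho\|z\|^2\le z^\top\mathcal Lz\le\|z\|\|y\|$. This gives (ii).

Part (iii) follows from $f_i(z')\le f_i(z)+\nabla f_i(z)^\top(z'-z)+\frac12\|z'-z\|^2$. Take $z'=z-\nabla f_i(z)$ for the first bound, and then use Young's inequality for the second. ∎

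**Proof of Lemma 1.** A feasible pair in (1) has $\|p\|\|q\|\le n/2$, so $\tau\le\chi/2$. Now assume $\chi>0$.

On $\mathbf 1^\perp$, the skew-symmetric matrix $S'=M^{-1/2}SM^{-1/2}$ has norm at least $\rho\chi$. Choose a unit vector $p'$ with $\|S'p'\|=\|S'\|$, and let $q'=S'p'/\|S'\|$. Then $p',q'$ are orthonormal. Put $p=(2M)^{-1/2}p'$ and $q=(2M)^{-1/2}q'$. By Lemma A.1(ii), $\|p\cos\phi+q\sin\phi\|\le1$ for all $\phi$. Thus $(p,q)$ is feasible, and $q^\top Sp=\|S'\|/2$. This proves the lower bound.

If $\mathcal A$ is circulant, so are $M$ and $S$. Choose a Fourier vector $p+\mathrm iq$ with entries of modulus one and $S$-eigenvalue $-\mathrm i\chi$. It is orthogonal to $\mathbf 1$ and to its conjugate, so $p\perp q$ and $\|p\|^2=\|q\|^2=n/2$. The vectors $p,q$ lie in one eigenspace of $M$, and $Sp=\chi q$. Hence the pair is feasible and $\tau=\chi/2$. ∎

## Appendix B. Proof of Theorem 1

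Put $b=1-\bar\beta$. Let $P$ be the inverse of $M$ on $\mathbf 1^\perp$, with $P\mathbf 1=0$. By Lemma A.1, $\rho W\preceq P\preceq2W$. The constants below do not depend on $\eta$. The index $k$ is omitted when it is clear.

**Step 1:** We compare the algorithm with a symmetric system driven by the same gradients. Define
$$\tilde x_0=Jx_0,\qquad q_k=\nabla f(x_k)+h_k^{-1}P\tilde x_k,\qquad \tilde x_{k+1}=\tilde x_k-\alpha_kq_k+J\xi_k.$$
Put $\delta_k=x_k-(I+SP)\tilde x_k$. Since $I+SP=J+GP$, we have $\mathcal L(I+SP)=P$. Therefore (3) gives
$$\delta_{k+1}=B_k\delta_k+\alpha_kSPq_k+W\xi_k,\qquad \delta_0=Wx_0.$$
In particular, $J\delta_k=0$. By Lemma A.1(i) and Young's inequality,
$$\mathbb E_k\|\delta_{k+1}\|^2\le(1-\lambda\beta)\|\delta\|^2+C\alpha h\|q\|^2+\mathbb E_k\|\xi\|^2.\tag{13}$$

Let $D_k=\|q_k\|^2+\|\delta_k\|^2$ and
$$V_k=\sum_i(f_i(\tilde x_{i,k})-f_i^*)+\frac1{2h_k}\tilde x_k^\top P\tilde x_k.$$
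We have $\|\nabla f(\tilde x)\|\le\sqrt{2V}$ and $\|x-\tilde x\|\le\|\delta\|+\chi\|P\tilde x\|$. The definition of $q$ then gives
$$\|P\tilde x\|\le h\big(\|q\|+\sqrt{2V}+\|\delta\|+\chi\|P\tilde x\|\big).$$
Since $h\chi\le1/2$, it follows that
$$\|P\tilde x\|^2\le16h^2(D+V),\qquad \|x-\tilde x\|^2\le2\|\delta\|^2+32\chi^2h^2(D+V).\tag{14}$$

**Step 2:** We derive a one-step inequality. Let $V'_{k+1}$ be $V_{k+1}$ with $h_k$ in place of $h_{k+1}$. The function defining $V_k$ has gradient $q+\nabla f(\tilde x)-\nabla f(x)$ at $\tilde x$. Using smoothness, $PJ=0$ and $\alpha\le b/2$, we obtain
$$\begin{aligned}\mathbb E_kV'_{k+1}&\le V-\alpha\big(1-\beta-\tfrac\alpha2\big)\|q\|^2+\alpha\|x-\tilde x\|\|q\|+\tfrac12\mathbb E_k\|\xi\|^2\\&\le V-\tfrac b2\alpha\|q\|^2+\tfrac\alpha b\|x-\tilde x\|^2+\tfrac12\mathbb E_k\|\xi\|^2.\end{aligned}\tag{15}$$
Next, $h_{k+1}\ge h_k/2$ and $\|P\tilde x_{k+1}\|\le\|P\tilde x\|+2h\|q\|$. By (14) and Assumption 3,
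$$V_{k+1}-V'_{k+1}\le\frac{h_k-h_{k+1}}{\rho h_k^2}\|P\tilde x_{k+1}\|^2\le C\eta\alpha D+C(h_k-h_{k+1})V.\tag{16}$$

Put $U_k=V_k+\frac{3h_k}{b\lambda}\|\delta_k\|^2$, and combine (13)–(16). The leading negative terms are $-\frac b2\alpha\|q\|^2-\frac1b\alpha\|\delta\|^2$. The other terms in $q$ and $\delta$ total at most $C\eta\alpha D$. Thus, for small $\eta$,
$$\mathbb E_kU_{k+1}\le\Big(1+\frac{32\chi^2}b\alpha h^2+C(h_k-h_{k+1})\Big)U-\frac b4\alpha D+\mathbb E_k\|\xi\|^2.\tag{17}$$
Since $U_0\le\Phi_0$ and $\sum_k(h_k-h_{k+1})\le\eta$, iteration gives
$$\mathbb EU_k+\frac b4\sum_{j<k}\alpha_j\mathbb ED_j\le C\Gamma_k\Phi_k.\tag{18}$$

**Step 3:** We return to the states of the nodes. The definition of $V$ gives $\|P\tilde x\|^2\le4hV$. The definition of $q$ then gives $h^2\|q\|^2\le CU$. Since $\alpha h=\beta h^2$, (13) implies
$$\mathbb E\|\delta_k\|^2\le\Phi_k+C\max_{j\le k}\mathbb EU_j.$$
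For any two nodes $i,l$, we have $\|x_i-\tilde x_l\|\le\|\delta\|+C\|P\tilde x\|$. By Lemma A.1(iii),
$$\mathbb E(F(x_{i,k})-F^*)\le C\,\mathbb E(V_k+\|\delta_k\|^2)\le C\Big(\Phi_k+\max_{j\le k}\mathbb EU_j\Big).\tag{19}$$
Also, $\bar q=\frac1n\sum_l\nabla f_l(x_l)$. Hence, by (14),
$$\|\nabla F(x_i)\|^2\le\Big(\|q\|+\max_l\|x_i-x_l\|\Big)^2\le C(D+h^2V).\tag{20}$$
Inequalities (18)–(20) prove (5).

**Step 4:** Assume the Polyak–Łojasiewicz condition. Apply Lemma A.1(iii) with $z=x_1$ and $z'=\tilde x_l$, and then use (14) and (20). This gives
$$U\le2n\Omega+C(D+h^2U)/\mu+ChU.$$
Since $h^2\le\eta\mu$, we get $U\le4n\Omega+CD/\mu$. Thus $\frac b4D\ge2c\mu(U-4n\Omega)$ for some $c>0$. For small $\eta$, we also have $32\chi^2h^2/b\le c\mu$ and $c\mu\alpha\le1$. Then (17) becomes
$$\mathbb EU_{k+1}\le\big(1-c\mu\alpha_k+C(h_k-h_{k+1})\big)\mathbb EU_k+8nc\mu\alpha_k\Omega+\mathbb E\|\xi_k\|^2.$$
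Induction gives $\mathbb EU_k\le e^{C(h_0-h_k)}(\Phi_k+8n\Omega)$. Now (19) completes the proof. ∎

## Appendix C. Proof of Lemma 2

Here the constants, including those in $O(\cdot)$, do not depend on $F$, $\varepsilon$, $\eta$ or the schedule. Write $\psi_m=\psi(4^{-m}F)$ and $\phi_m=2^{-m}\nu_m^\top x$.

**Step 1:** We check the local costs. Since $\gamma\perp\mathbf 1$, their average is $F$. Each $\gamma_i$ and all its derivatives are bounded by $1$.

On the support of $\psi_m$ we have $R/\sqrt3<2^m<\sqrt3R$. Thus at most two consecutive indices contribute at any point. At least one index has $\psi_m=1$ and $2^m\ge R/\sqrt2$. Flatness gives $\nabla\psi_m=O(\varepsilon2^{-m})$ and $\nabla^2\psi_m=O(\varepsilon^24^{-m})$. Define
$$\omega_i=\frac1{16}\sum_m2^m\psi_m\gamma_i'(\phi_m)\nu_m,\qquad H_i=\frac1{16}\sum_m\psi_m\gamma_i''(\phi_m)\nu_m\nu_m^\top.$$
Differentiating (6) gives
$$\nabla f_i=\omega_i+O(\varepsilon R),\qquad \nabla^2f_i=H_i+O(\varepsilon),\qquad \omega_i=O(R),\qquad \nabla H_i=O(1/R).\tag{21}$$
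Since $\|H_i\|\le1/16$, each $\nabla f_i$ is $1$-Lipschitz for small $\varepsilon$.

The sum in (6) has absolute value at most $4F$. Hence $f_i\ge\frac34F>1$ where $F>4/3$. Where $F\le4/3$, we have $f_i=F+\gamma_i(\phi_0)/16$. Therefore $f_i$ attains its minimum $1+\min\gamma_i/16$ on the third coordinate axis, and $f_i(0)-f_i^*\le1/8$. So the problem is normalized.

**Step 2:** We compute the drift. By (1), $\gamma^\top M\gamma$ is constant and $(\gamma')^\top S\gamma=q^\top Sp=n\tau$. Since $\gamma'(\phi)=\gamma(\phi+\pi/2)$, it follows that $(\gamma'')^\top G\gamma'=n\tau$. The cross terms between adjacent indices vanish because $\nu_m\perp\nu_{m+1}$. Thus
$$\Psi:=\frac1n\sum_{i,j}G_{ij}H_i\omega_j=4\kappa\sum_m2^m\psi_m^2\nu_m.$$
By Step 1, $R/\sqrt2\le\sum_m2^m\psi_m^2\le\frac32\sqrt3R$. Hence
$$\Psi^{(1)}=\Psi^{(2)}\in[1.4\kappa R,\ 5.2\kappa R].\tag{22}$$

**Step 3:** We track the disagreement. Put
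$$Y_k=Wx_k,\qquad \hat x_k=\bar x_k-N_k,\qquad R_k=R(\hat x_k),$$
$$g_k=\nabla f(x_k),\qquad \hat g_k=\nabla f(\mathbf 1\otimes\hat x_k),\qquad E_k=Y_k-Z_k+h_kG\hat g_k.$$
Then $JE_k=0$ and $\hat g_k=O(R_k)$. Also, (3) gives $\hat x_{k+1}=\hat x_k-\alpha_k\bar g_k$ and
$$E_{k+1}=B_kE_k+\alpha_kW(\hat g_k-g_k)+G(h_{k+1}\hat g_{k+1}-h_k\hat g_k).$$

On a quiet run, $\|g_k-\hat g_k\|\le\|Y_k\|+\sqrt n\|N_k\|\le\|E_k\|+C\eta R_k$. The block average of $\hat g_k$ is $\nabla F(\hat x_k)$, so
$$\|\hat x_{k+1}-\hat x_k\|\le\alpha_k(\|E_k\|+C\varepsilon R_k).\tag{23}$$
By (23) and Assumption 3,
$$\|h_{k+1}\hat g_{k+1}-h_k\hat g_k\|\le C\alpha_k(\|E_k\|+\varepsilon R_k).$$
Since $\alpha_k\le\eta\beta_k$, Lemma A.1(i) yields a constant $C_1$ such that
$$\|E_{k+1}\|\le(1-\lambda\beta_k/2)\|E_k\|+C_1\varepsilon\beta_kh_kR_k.\tag{24}$$

Let $\zeta_k=\|E_0\|\prod_{j<k}(1-\lambda\beta_j/2)$, and note that $\|E_0\|=O(\eta)$. We claim that
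$$\|E_k\|\le(4C_1/\lambda)\,\varepsilon h_kR_k+\zeta_k.\tag{25}$$
This holds for $k=0$. If it holds at time $k$, then $\|E_k\|\le\varepsilon R_k$, because $\eta\le\varepsilon^3$. By (23), $R_{k+1}\ge(1-C\varepsilon^2\alpha_k)R_k$. Also $h_{k+1}\ge(1-\eta\beta_k)h_k$. Therefore
$$h_{k+1}R_{k+1}\ge(1-\lambda\beta_k/4)h_kR_k.$$
Substituting (25) into (24) now proves (25) at time $k+1$.

Since $\zeta_k-\zeta_{k+1}=\lambda\beta_k\zeta_k/2$, we also have $\sum_k\alpha_k\zeta_k\le2h_0\zeta_0/\lambda=O(\eta^2)$.

**Step 4:** We derive the recursion for the average. By (21), (25) and quietness,
$$Y_{i,k}=-h_k\sum_jG_{ij}\omega_j(\bar x_k)+O(\varepsilon h_kR_k+\zeta_k).$$
In particular, $\|Y_k\|=O(h_kR_k+\zeta_k)=O(\eta R_k)$. By (21), $\nabla^2f_i=H_i(\bar x_k)+O(\varepsilon)$ on the segment from $\bar x_k$ to $x_{i,k}$. Integrating along these segments and averaging gives
$$\bar g_k=\nabla F(\bar x_k)-h_k\Psi(\bar x_k)+\varrho_k+\varrho_k',$$
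where $\varrho_k=O(\varepsilon h_kR_k)$ and $\varrho_k'=O(\zeta_k)$.

Set $y_k=\hat x_k+\sum_{j<k}\alpha_j\varrho_j'$. Then $\|y_k-\bar x_k\|\le\eta+O(\eta^2)$. Hence $R(y_k)$, $R(\bar x_k)$ and $R_k$ agree up to factors $1+O(\varepsilon)$. The recursion in (7) holds with
$$\pi_k=\frac{\Psi(\bar x_k)-\varrho_k/h_k}{R(y_k)}.$$
For small $\varepsilon$, (22) places the first two coordinates of $\pi_k$ in $[\kappa,6\kappa]$. The bound on $\|Y_k\|$ gives (8).

Finally, (8) implies $\|x_{i,k}-y_k\|\le R(y_k)$. The last assertions follow because $R\ge1$ is $\varepsilon$-Lipschitz and $\varepsilon\le1/8$. ∎

## Appendix D. Proof of Theorem 3

Fix a smooth function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $0\le\vartheta''\le1$, and $\vartheta''=1$ on $[1,\infty)$. Then
$$(t-1)_+\le\vartheta'(t)\le t_+,\qquad \tfrac12(t-1)_+^2\le\vartheta(t)\le\tfrac12t_+^2,\qquad (\vartheta')^2\le2\vartheta.$$
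Define
$$l_j(x)=x^{(2)}-\frac{x^{(1)}}j,\qquad F(x)=1+\varepsilon^2\sum_{j\ge1}4^{-j}\vartheta(l_j(x)).$$
The series and all its derivatives converge locally uniformly. Since $\|\nabla l_j\|\le\sqrt2$, the function $F$ is flat. It is also convex. Take the local costs (6).

Since $\partial_1F\le0$, (7) gives
$$y_{k+1}^{(1)}\ge y_k^{(1)}+\kappa\alpha_kh_kR(y_k).\tag{26}$$
Thus $y_k^{(1)}\ge0$, and $l_j(y_k)$ is nondecreasing in $j$. Let $m_k=\lceil\log_2(1/h_k)\rceil$. This sequence is nondecreasing, and $m_k\ge12$ for small $\eta$.

**Step 1:** We show that $l_{m_k}(y_k)\ge-1$. This holds for $k=0$. Assume it at time $k$, and put $m=m_k$ and $t=l_m(y_k)+1\ge0$.

For $j\le m$, (8) gives $l_j(\bar x_k)\le t$. These terms contribute at most $\varepsilon^2t$ to $\|\nabla F(\bar x_k)\|$. By the Cauchy–Schwarz inequality, the other terms contribute at most
$$\sqrt2\,\varepsilon\Big(\sum_{j>m}4^{-j}\Big)^{1/2}\big(2F(\bar x_k)\big)^{1/2}\le2\varepsilon h_kR(y_k).$$
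Hence (7), together with $m\ge12$ and $\varepsilon\le\kappa/6$, gives
$$l_m(y_{k+1})+1\ge(1-2\varepsilon^2\alpha_k)t+\alpha_kh_kR(y_k)\Big(\kappa-\frac{6\kappa}m-3\varepsilon\Big)\ge0.$$
Since $m_{k+1}\ge m$, the induction is complete.

**Step 2:** We show that $y_k^{(1)}$ grows exponentially. With $m=m_k$, Step 1 gives
$$z_k:=l_{m+1}(y_k)+1\ge\frac{y_k^{(1)}}{m(m+1)}.\tag{27}$$
Keep only the term $j=m+1$ in $F$, and use $2^{-m-1}\ge h_k/4$. Then
$$R(y_k)\ge\max\Big\{1,\frac{\varepsilon h_k}6(z_k-2)\Big\}\ge\frac14+\frac{\varepsilon h_k}{12}z_k\ge\frac{\varepsilon h_k(1+y_k^{(1)})}{12m(m+1)}.$$
Substituting this into (26) and iterating yields
$$1+y_k^{(1)}\ge\exp\Big(c\sum_{j<k}\frac{\alpha_jh_j^2}{\ln^2h_j}\Big).\tag{28}$$

**Step 3:** We pass to the gradients at the nodes. By (27), for all $j$,
$$l_j(y_k)\le y_k^{(2)}=z_k-1+\frac{y_k^{(1)}}{m+1}\le(m+1)z_k.$$
Thus $R(y_k)\le1+(m+1)z_k$. For small $\eta$, we have $\sqrt{2h_k}\,(m+1)\le1/4$. Then (8) gives $l_{m+1}(x_{i,k})\ge z_k/2-2$. All terms of $\partial_2F$ are nonnegative, so
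$$\|\nabla F(x_{i,k})\|\ge\varepsilon^24^{-m-1}(z_k/2-3)\ge c\,h_k^3(1+y_k^{(1)})-1.$$
Together with (28), this proves (11). ∎

## Appendix E. Proof of Lemma 3

Let $t_k=T+1$ and $K=T+1$ in the first case. Let $t_k=k+T+1$ and $K=\infty$ in the second. In both cases $0\le h_k-h_{k+1}\le h_k/t_k$. Since $v<u<1$, Assumption 3 holds for large $T$.

The process $N_k$ is a martingale, and
$$\sum_{k<K}\mathbb E\|\xi_k\|^2=O(T^{1+2w_+-2v})\to0.$$
By Doob's maximal inequality, $\sup_{k\le K}\|N_k\|\le\eta$ with probability tending to one.

Given the history and $d_k$, the error $e_k$ has mean zero and norm at most $\sqrt{3n}\,\Delta$. For deterministic $a\in\mathbb R^{3n}$, Hoeffding's lemma and the Gaussian moment generating function give
$$\mathbb E_ke^{a^\top\xi_k}\le\exp\big(\tfrac12\|a\|^2\beta_k^2(\sigma_k^2+3n\Delta^2)\big).$$
By Lemma A.1(i), it follows that $\mathbb Ee^{a^\top Z_k}\le\exp(\frac12\varsigma_k\|a\|^2)$ for $k\le K$, where
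$$\varsigma_0=0,\qquad \varsigma_{k+1}=(1-\lambda\beta_k)\varsigma_k+C\beta_kt_k^{2w_+-v}.$$
For large $T$, we have $t_{k+1}^{2w_+-v}\ge(1-\lambda\beta_k/2)t_k^{2w_+-v}$. Induction then gives $\varsigma_k\le(2C/\lambda)t_k^{2w_+-v}$. Applying the Chernoff bound to each coordinate, we obtain
$$\mathbb P(\|Z_k\|>\eta h_k)\le6n\exp\big(-c\,t_k^{3v-2u-2w_+}\big).$$
The power of $t_k$ is positive, because
$$3v-2u-2w_+=(2v-2w_+-1)+(1-3u+2v)+(u-v).$$
Hence the sum of these probabilities over $k\le K$ tends to zero. None of the bounds depends on the costs. ∎
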